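\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{introtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Faster online Partitioned Local Depth:\\ subcubic exact preprocessing and near-linear approximate queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online partitioned local depth (PaLD) finds the strong neighborhood of a test point among $n$ reference points. Foley and Lee solve this problem with $O(n^3)$ preprocessing and $O(n^2)$ time per test point. We improve both bounds for arbitrary dissimilarities, with no loss of exactness. Preprocessing takes $O(n^{2.71})$ time, or $O(n^{2.63})$ for symmetric dissimilarities, and with slightly more memory a query takes $O(n^2\log\log n/\log n)$ time. Exact queries are polynomially faster for batches and for data of fixed dimension. The method also computes the full cohesion matrix in truly subcubic time.

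If links within a factor $1\pm\epsilon$ of the strong threshold may be decided either way, then preprocessing time, query time and memory each drop by a factor of almost $n$, in every dimension. We prove that both running times are then optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
This article gives faster algorithms for partitioned local depth (PaLD) in the online setting. PaLD \cite{bmm} turns a dissimilarity on a dataset into a weighted cohesion network and supplies a canonical threshold for its strong links. There are no parameters to tune, but the definition involves every triple of data points.

Foley and Lee \cite{fl} studied the case in which a reference set of size $n$ is fixed and test points are adjoined to it one at a time. Their main theorem provides a data structure, built in $O(n^3)$ time, that returns the cohesion to and from a test point, the new threshold and the strong neighborhood in $O(n^2)$ time. It occupies $O(n^2+nd)$ memory for data of dimension $d$. Both stages inspect all of the relevant triples, and we show that neither needs to.

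\subsection{Related Work}
The exact PaLD algorithms that we know of are cubic. These include the optimized sequential and parallel algorithms of \cite{db} and the algorithm for generalized PaLD in \cite{bfl}. Baron, Darling, Davis and Pettit \cite[remark after Proposition 3.5]{bddp} note that they know no subcubic method for the cohesion matrix. Their faster algorithm, PaNNLD, randomizes the comparisons between points that are not near neighbors. Its concentration bound controls the effect of that randomization, whereas our approximation bound compares with the true cohesion on every input. For online queries we know of no improvement on \cite{fl}.

Our tools come from outside the PaLD literature. Cutting sorted lists into runs and treating whole runs by matrix multiplication goes back to Matou\v{s}ek \cite{mat}. For general dissimilarities we obtain the tradeoff of Alon, Yuster and Zwick \cite{ayz}; see also \cite{dkpv}. For symmetric ones we adapt the bucketing and balancing of Duan and Pettie \cite{dp}. The numerical exponents use the recent matrix multiplication bounds of \cite{oai,pass,uzrect}. Table lookup for matrix--vector products is classical \cite{adkf,wil}, and range searching has been applied to structured products in \cite{abm}. Our sampler combines the union estimator of Karp, Luby and Madras \cite{klm} with sampling inversely to rank, an idea familiar from Cohen's neighborhood sketches \cite{coh}. What we add is the reduction of PaLD to these tools, including ties and asymmetry, together with the error analysis and the lower bounds.

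\subsection{Summary of Contribution}
The first result improves both running times of \cite{fl} for exact answers.

\begin{introtheorem}\label{thm:one}
For any dissimilarity on a reference set of size $n$, a deterministic algorithm builds in $O(n^{2.71})$ time a data structure that returns the exact (strong) neighborhood of a test point in $O(n^2\log\log n/\log n)$ time. If the dissimilarity is symmetric, construction takes $O(n^{2.63})$ time.
\end{introtheorem}

The second determines the complexity, up to logarithms, when a small tolerance at the threshold is allowed. It needs neither fast matrix multiplication nor geometric assumptions.

\begin{introtheorem}\label{thm:two}
Fix $0<\epsilon\le 1/7$. For any dissimilarity, a randomized algorithm builds in $O(n^2\log^2 n)$ time a data structure of size $O(n\log^2n+nd)$ with expected query time $O(n\log^2 n)$. With high probability, a query correctly labels as strong or weak every link of the test point whose weight is not within a factor $1\pm\epsilon$ of the threshold. Even for metrics, this task requires $\Omega(n)$ query time, and any solution with $o(n^2)$ query time requires $\Omega(n^2)$ preprocessing time.
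\end{introtheorem}

Table~\ref{tab:summary} also lists three refinements of Theorem~\ref{thm:one} that keep the memory bound of \cite{fl}. For a single worst-case exact query, our saving is only about a logarithmic factor. Appendix~\ref{app:omv} shows that a polynomial saving for high-precision cohesion values is equivalent to one for online matrix--vector multiplication over the integers.

\begin{table}[htbp]
\centering\small
\caption{Bounds for online PaLD. Memory excludes the $O(nd)$ cost of storing the data. For symmetric dissimilarities, $2.71$ becomes $2.63$ and $0.23$ becomes $0.37$. The relative margins $\gamma_x$ are defined in \eqref{eq:margin}.}\label{tab:summary}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
Setting & Preprocessing & Time per test point & Memory\\ \hline
Exact \cite{fl} & $n^3$ & $n^2$ & $n^2$\\ \hline
Exact & $n^{2.71}$ & $n^2\log\log n/\log n$ & $n^{2+\delta}$\\
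Exact, batch of $k\le n$ & $n^{2.71}$ & $n^2/k^{0.23}$ & $n^2$\\
Exact, Euclidean, $d$ fixed & $n^{2.63}$ & $n^{2-1/d}\log^{O(1)}n$ & $n^2$\\
Exact strong links, high probability & $n^{2.71}$ & $\min\{n^2,\ \log^2n\sum_x\gamma_x^{-2}\}$ & $n^2$\\
Tolerance $\epsilon$, high probability & $\epsilon^{-2}n^2\log^2n$ & $\epsilon^{-2}n\log^2n$ & $\epsilon^{-2}n\log^2n$\\ \hline
\end{tabular}
\end{table}

\subsection*{Organization of the paper}
Section~\ref{sec:query} reformulates the query and states the results in detail. Section~\ref{sec:app} gives consequences for anomaly detection and prediction. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses what remains open.

\section{Faster query formulations of PaLD}\label{sec:query}
We use two properties of cohesion. The contribution of a triple is decided by one comparison at each of its three points, which leads to the exact algorithms. The $i$th nearest neighbor of a point enters its cohesion sums with weight at most $1/i$, which leads to the sampling algorithms.

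\subsection{Review of PaLD}
Let $\dd$ be a real-valued dissimilarity. Ties and asymmetry are allowed. We make only the standard assumption of \cite{bmm,fl} that $\dd(z,z)<\dd(z,y)$ for distinct $z,y$. Write $[\,\cdot\,]$ for the indicator of a condition, and put
\begin{align*}
K(x,y,z)&=[\dd(z,x)>\dd(y,x)]\,[\dd(z,y)>\dd(x,y)],\\
I(z,x,y)&=\tfrac12[\dd(z,x)<\dd(z,y)]+\tfrac12[\dd(z,x)\le\dd(z,y)],\\
J(x,y,z)&=(1-K(x,y,z))\,I(z,x,y).
\end{align*}
In a dataset $R$, the \emph{local focus} of distinct points $x,y$ is $\{z\in R:K(x,y,z)=0\}$. It contains $x$ and $y$, and we denote its size by $V^R_{x,y}=V^R_{y,x}$. The \emph{cohesion} of $z$ to $x$ and the \emph{strong threshold} are
\[
c^R_{x,z}=\frac1{|R|-1}\sum_{y\in R\setminus\{x\}}\frac{J(x,y,z)}{V^R_{x,y}},
\qquad
\tau(R)=\frac1{2|R|}\sum_{x\in R}c^R_{x,x}.
\]
For $x\ne y$ we have $J(x,y,x)=1$ and $J(x,y,y)=0$. If $\dd$ is symmetric, then
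\begin{equation}\label{eq:Jsym}
J(x,y,z)=[\dd(x,z)\le\dd(x,y)]\,I(z,x,y).
\end{equation}
Indeed, when $I(z,x,y)>0$, the inequality $\dd(z,y)\le\dd(x,y)$ implies $\dd(z,x)\le\dd(x,y)$.

Fix a reference set $S$ of size $n\ge2$ and a test point $t\notin S$, and let $T=S\cup\{t\}$. We abbreviate $V_{x,y}=V^S_{x,y}$, $v_x=V^T_{t,x}$, $c=c^T$ and $\tau=\tau(T)$. The link from $t$ to $x\in S$ has weight $w_x=\min(c_{t,x},c_{x,t})$, and the \emph{strong neighborhood} of $t$ is $\{x\in S:w_x\ge\tau\}$. A \emph{full query} returns all $c_{t,x}$ and $c_{x,t}$, the threshold $\tau$ and the strong neighborhood.

As observed in \cite{fl}, $V^T_{x,y}=V_{x,y}+1-K(x,y,t)$ for distinct $x,y\in S$. Hence, for $x\in S$,
\begin{align}
v_x&=n+1-\sum_{y\in S}K(t,x,y),\label{eq:q1}\\
nc_{t,x}&=\sum_{y\in S}\frac{J(t,y,x)}{v_y},\label{eq:q2}\\
nc_{x,t}&=\sum_{y\in S\setminus\{x\}}\frac{J(x,y,t)}{V_{x,y}+1},\label{eq:q3}\\
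\sigma_x:=\sum_{y\in S\setminus\{x\}}\frac1{V^T_{x,y}}
&=\sum_{y\in S\setminus\{x\}}\left(\frac1{V_{x,y}+1}+\frac{K(x,y,t)}{V_{x,y}(V_{x,y}+1)}\right).\label{eq:q4}
\end{align}
Formula \eqref{eq:q2} also holds for $x=t$, where it reads $nc_{t,t}=\sum_y1/v_y$. Since $nc_{x,x}=1/v_x+\sigma_x$,
\begin{equation}\label{eq:tau}
n\tau=\frac1{n+1}\Big(nc_{t,t}+\frac12\sum_{x\in S}\sigma_x\Big).
\end{equation}
Thus a full query takes $O(n)$ further steps once \eqref{eq:q1}--\eqref{eq:q4} are evaluated. Every focus has at most $n+1$ points, so every self-cohesion is at least $1/(n+1)$, and
\begin{equation}\label{eq:taulow}
n\tau\ge \tfrac14.
\end{equation}

\paragraph{Conventions.}
As in \cite{fl}, an arithmetic operation, a comparison or an evaluation of $\dd$ costs one step, and memory means the size of the stored structure. We also allow the usual operations on $O(\log n)$-bit words and uniform random draws. ``With high probability'' means with probability at least $1-n^{-C}$, for any constant $C$ fixed in advance.

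\subsection{Exact queries}
For $x\in T$, let $y^x_1,\dots,y^x_n$ list $S$ in nondecreasing order of $\dd(\cdot,x)$. The structure $X(S)$ consists of $S$, the matrix $V$, and these lists for $x\in S$. The \emph{relative margin} of the link from $t$ to $x$ is
\begin{equation}\label{eq:margin}
\gamma_x=\min\{1,\ |w_x/\tau-1|\}.
\end{equation}
A dissimilarity on $\mathbb R^d$ is \emph{semialgebraic} if the relation $\dd(x,y)\le\dd(x',y')$ is a fixed Boolean combination of polynomial inequalities. Examples are the Euclidean, $\ell_1$ and $\ell_\infty$ distances.

\begin{theorem}\label{thm:exact}
The structure $X(S)$ has size $O(n^2+nd)$. It can be built deterministically in $O(n^{2.71})$ time, and the full cohesion matrix of $S$ can be computed in $O(n^{2.77})$ time. For symmetric $\dd$, both bounds become $O(n^{2.63})$. Moreover:
\begin{enumerate}
\item[(a)] Given $1\le k\le n$ test points, each to be adjoined separately to $S$, their full queries can be answered deterministically in $O(n^2/k^{0.23})$ time per point. For symmetric $\dd$, the bound is $O(n^2/k^{0.37})$.
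\item[(b)] Fix $0<\delta\le1/2$. With $O(n^{2+\delta})$ additional preprocessing time and memory, a single full query takes $O(n^2\log\log n/\log n)$ deterministic time.
\item[(c)] Suppose that $d\ge2$ is fixed and $\dd$ is semialgebraic on $\mathbb R^d$. With $O(n^{2.1})$ additional expected preprocessing time and $O(n^2)$ memory, a full query takes $n^{2-1/d}\log^{O(1)}n$ expected time and is always correct.
\item[(d)] From $X(S)$, the exact strong neighborhood can be found with high probability in expected time
\[
O\Big(\min\Big\{n^2,\ \log^2n\sum_{x\in S}\gamma_x^{-2}\Big\}\Big).
\]
The margins need not be known to the algorithm.
\end{enumerate}
\end{theorem}

To interpret (d), suppose that at most $\kappa\theta$ links have margin at most $\theta$, for every $\theta\in[0,1/2]$. The $j$th smallest margin is then at least $\min(j/\kappa,1/2)$, so the query takes $O((n+\kappa^2)\log^2n)$ expected time. This is nearly linear when $\kappa=O(\sqrt n)$.

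\subsection{Queries with a tolerance at the threshold}
An \emph{$\epsilon$-neighborhood} of $t$ is a subset of $S$ that contains every $x$ with $w_x\ge(1+\epsilon)\tau$ and no $x$ with $w_x\le(1-\epsilon)\tau$.

\begin{theorem}\label{thm:approx}
Let $0<\epsilon<1$. In $O(\epsilon^{-2}n^2\log^2n)$ time one can build a randomized structure of size $O(\epsilon^{-2}n\log^2n+nd)$ with the following property. For any $t$ chosen independently of its random bits, a query takes $O(\epsilon^{-2}n\log^2n)$ expected time. With high probability it returns an $\epsilon$-neighborhood of $t$, together with estimates satisfying
\begin{equation}\label{eq:error}
|\hat\tau-\tau|\le\beta\tau,\qquad |\hat c-c|\le\beta\max(c,\tau)
\quad\text{for all }c\in\{c_{t,x},c_{x,t}:x\in T\},
\end{equation}
where $\beta=\epsilon/3$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that a randomized algorithm lists a $1/7$-neighborhood with probability at least $2/3$ on every metric input. For every large $n$, there is an input on which the query takes $\Omega(n)$ expected time, and on which preprocessing and that query together evaluate $\Omega(n^2)$ dissimilarities in expectation.
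\end{theorem}

The lower bound holds because one reference distance can change the strong neighborhood by a definite margin.

\medskip\noindent\textbf{Example.}
Partition $S$ into $S_1$ and $S_2$ with $|S_1|=\lfloor n/6\rfloor$. Place $t$ at distance $3$ from each point of $S_1$ and at distance $4$ from each point of $S_2$. Distinct reference points are at distance $6$, except possibly for one \emph{hidden pair} $\{p,q\}\subset S_2$ at distance $5$. All nonzero distances lie in $[3,6]$, so this is a metric.

A pair at distance $6$ has focus $T$, and the hidden pair has focus $\{p,q,t\}$. Also $v_y=|S_1|+1$ on $S_1$ and $v_y=n+1$ on $S_2$. By \eqref{eq:tau}, $n\tau=1/2+O(1/n)$. For $x\in S_2$ and $y\in S\setminus\{x\}$, formula \eqref{eq:Jsym} gives $J(t,y,x)=[y\in S_2]$ and $J(x,y,t)=\frac12[y\in S_2]$. Therefore
\[
nc_{t,x}=\tfrac56+O(1/n),\qquad
nc_{x,t}=\tfrac5{12}+\tfrac16[x\text{ is in the hidden pair}]+O(1/n).
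\]
So $w_x/\tau$ tends to $7/6$ on the hidden pair and to $5/6$ on the rest of $S_2$. For $x\in S_1$, the terms with $y\in S_2$ alone give $nw_x\ge5/6-O(1/n)$. For large $n$, the only $1/7$-neighborhood is thus $S_1\cup\{p,q\}$ if the hidden pair is present, and $S_1$ if it is absent.\hfill$\square$

\section{Applications}\label{sec:app}
We record what these results give for the two applications considered in \cite{fl}.

\subsection{Online anomaly detection}
The anomaly score of \cite{fl} is $a(t)=\max_xw_x$, computed against a reference set of normal data. For $0\le\beta\le1$, the two maps $c\mapsto c\pm\beta\max(c,\tau)$ are nondecreasing. The bound \eqref{eq:error} therefore passes to minima and maxima. With $\hat w_x=\min(\hat c_{t,x},\hat c_{x,t})$, it gives
\begin{equation}\label{eq:werror}
|\hat w_x-w_x|\le\beta\max(w_x,\tau),
\end{equation}
and $\max_x\hat w_x$ is within $\beta\max(a(t),\tau)$ of $a(t)$. The score can thus be estimated, at the scale of the threshold, in nearly linear time.

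\subsection{Semi-supervised prediction}
The six classifiers in \cite{fl} are computable in $O(n)$ time from a full query. In ten-fold cross-validation, each held-out fold is a batch of $\Theta(n)$ test points. By Theorem~\ref{thm:exact}(a), the whole exact evaluation, including preprocessing, takes $O(n^{2.77})$ time, or $O(n^{2.63})$ for symmetric $\dd$. The bound from \cite{fl} is $O(n^3)$.

\section{Derivations and proofs}\label{sec:proofs}
Theorem~\ref{thm:one} follows from Theorem~\ref{thm:exact}(b), and Theorem~\ref{thm:two} follows from Theorems~\ref{thm:approx} and~\ref{thm:lower}. We treat the exact algorithms first, then sampling, then the lower bound.

\subsection{Proofs for the exact data structure}
We use two published results. In both, $\nu>0$ is an arbitrary constant.
\begin{itemize}
\item \emph{Matrix multiplication.} Over $\mathbb Q$, two $m\times m$ matrices can be multiplied in $O(m^{9/4+\nu})$ operations \cite{oai,pass}. More generally, for $1/2\le s\le1$, an $m\times m^s$ matrix and an $m^s\times m$ matrix can be multiplied in $O(m^{1+s+1/(4s)+\nu})$ operations \cite[Theorem 1.1]{uzrect}.
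\item \emph{Range searching} \cite[Theorem 1.4]{ams}. For fixed $d$, any $n$ weighted points in $\mathbb R^d$ can be preprocessed in $O(n^{1+\nu})$ expected time into a structure of size $O(n)$. Given a Boolean combination of boundedly many polynomial inequalities of bounded degree, the structure returns the total weight of the points satisfying it in $n^{1-1/d}\log^{O(1)}n$ time.
\end{itemize}

\subsubsection*{Comparison sums}
Consider the complete tripartite graph with parts $\mathcal X,\mathcal Y,\mathcal Z$, in which each vertex assigns a real key to each incident edge. In a triangle, the \emph{test} at a vertex compares its keys for the two triangle edges that meet there. The relation ($<$, $\le$, $>$ or $\ge$) is fixed for each part, and a part may have no test. Given rational weights $A,B$, the associated \emph{comparison sum} is the matrix
\[
F(x,z)=\sum_{y\in\mathcal Y}A(x,y)B(y,z)\,[xyz\text{ passes all tests}].
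\]
It has \emph{lightest-edge type} if both endpoints of every edge assign it the same key, and there are exactly two tests, which require the edge between two designated parts to be strictly or weakly smaller than each of the other two edges. We call that edge of a triangle its \emph{designated edge}.

Let the three arguments of $K$ and $J$ range over formally disjoint copies of sets of data points. Then $K(x,y,z)$ is the product of a test at $x$, with keys $\dd(\cdot,x)$, and a test at $y$, with keys $\dd(\cdot,y)$. Also $I(z,x,y)$ is the average of two tests at $z$, with keys $\dd(z,\cdot)$. Hence $J$ is a linear combination of four products of tests. For symmetric $\dd$, the function $K$ has lightest-edge type with designated edge $xy$. By \eqref{eq:Jsym}, $J$ is then the average of two such products with designated edge $xz$.

\begin{lemma}\label{lem:comparison}
A comparison sum with parts of size at most $m$ can be computed deterministically in time
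\begin{enumerate}
\item[(i)] $O(m^{36/13+\nu})$ in general;
\item[(ii)] $O(m^{8-2\sqrt7+\nu})$ if $\mathcal Y$ has no test;
\item[(iii)] $O(m^{21/8+\nu})$ if it has lightest-edge type.
\end{enumerate}
\end{lemma}

\begin{proof}
A test at a vertex requires the edge toward one part, which we call a \emph{low} edge there, to be smaller than the edge toward the other part, a \emph{high} edge. Sort the incident edges by key. Among equal keys, put high edges first if the test is strict, and low edges first otherwise. The test now says exactly that the low edge precedes the high edge.

Cut each of these lists into intervals, called \emph{runs}. A triangle is \emph{split} if its two edges at each tested vertex lie in different runs. For a run $\rho$ at a vertex and an edge $e$ at that vertex, set
\[
\alpha_\rho(e)=\begin{cases}[e\in\rho]&\text{if $e$ is low there},\\ [e\text{ lies in a run after }\rho]&\text{if $e$ is high there}.\end{cases}
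\]
For a low edge $e$ and a high edge $f$, the sum $\sum_\rho\alpha_\rho(e)\alpha_\rho(f)$ indicates that the test passes and that $e,f$ lie in different runs. Give each untested vertex one dummy run with $\alpha_\rho\equiv1$.

For runs $\rho_1,\rho_2,\rho_3$ belonging to $x\in\mathcal X$, $y\in\mathcal Y$, $z\in\mathcal Z$, respectively, define
\[
\tilde A(\rho_1,\rho_2)=A(x,y)\alpha_{\rho_1}(xy)\alpha_{\rho_2}(xy),\qquad
\tilde B(\rho_2,\rho_3)=B(y,z)\alpha_{\rho_2}(yz)\alpha_{\rho_3}(yz).
\]
Expanding the matrix product shows that the split triangles contribute exactly
\[
\sum_{\rho_1\text{ at }x}\ \sum_{\rho_3\text{ at }z}\alpha_{\rho_1}(xz)\alpha_{\rho_3}(xz)\,(\tilde A\tilde B)(\rho_1,\rho_3)
\]
to $F(x,z)$. Forming the matrices and these sums takes time linear in the sizes of $\tilde A$, $\tilde B$ and $\tilde A\tilde B$. Every unsplit triangle is determined by two edges in a common run at a tested vertex. We enumerate these pairs and add the contributions directly, counting each triangle only at the first of its vertices at which it is unsplit. It remains to choose the runs. Let $1\le g\le m$ and $h=\lceil m/g\rceil$.

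(i) Cut each list into $O(g)$ runs of length at most $h$. The matrices have side $O(mg)$, and there are $O(m^3/g)$ pairs to enumerate. With $g=m^{3/13}$, both costs have exponent $\frac94\cdot\frac{16}{13}=3-\frac3{13}=\frac{36}{13}$.

(ii) Use the same runs with $g=m^a$. The middle dimension of the product is now at most $m$. The rectangular bound, with $s=1/(1+a)$, gives exponent $(3+a)^2/4$. For $a=2\sqrt7-5$ this equals $3-a=8-2\sqrt7$.

(iii) Sort all edges together. Among equal keys, place each of the two nondesignated types before the designated type if its test is strict, and after it otherwise. The induced order at each tested vertex is then of the required form. Cut the global order into $O(g)$ consecutive buckets of at most $mh$ edges.

For each bucket, we sum over the triangles whose designated edge lies in it. To do so, zero the weights of the other edges of designated type, or discard their outputs if that type is $\mathcal X\mathcal Z$. At each tested vertex, form one run from the earlier buckets and one from the later buckets. Cut the edges of the current bucket into runs of length $h$, the last possibly shorter. There are $O(m+mh/h)=O(m)$ runs in total. Both tested vertices of a triangle are endpoints of its designated edge, so only runs within the current bucket need to be enumerated. These contain $O(mh^2)$ pairs. The total time is $O(gm^{9/4+\nu}+m^3/g)$, and we take $g=m^{3/8}$.
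\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, construction and part (a)]
Sorting the lists takes $O(n^2\log n)$ time. We have $V_{x,y}=n-\sum_{z\in S}K(x,y,z)$, and the summation variable has no test. Lemma~\ref{lem:comparison}(ii) applies, and $8-2\sqrt7<2.71$. Next, $(n-1)c^S$ is a linear combination of comparison sums with $A(x,y)=1/V_{x,y}$ for $x\ne y$, $A(x,x)=0$, and $B\equiv1$. Part (i) of the lemma applies, and $36/13<2.77$. For symmetric $\dd$, part (iii) applies to both computations, and $21/8<2.63$.

For a batch, let $\mathcal X$ be the set of $k$ test points, and let $\mathcal Y,\mathcal Z$ be copies of $S$. Each sum in \eqref{eq:q1}--\eqref{eq:q4} is a linear combination of $O(1)$ comparison sums. In \eqref{eq:q1} both weights are $1$. Once it is evaluated, \eqref{eq:q2} has $A(t,y)=1/v_y$ and $B\equiv1$. In \eqref{eq:q3} and \eqref{eq:q4}, $A\equiv1$, while $B$ has zero diagonal and is read from $V$. Cut $\mathcal Y$ and $\mathcal Z$ into blocks of size at most $k$, and apply the lemma to the $O((n/k)^2)$ pairs of blocks. The time per test point is $O(n^2k^{-3/13+\nu})$, or $O(n^2k^{-3/8+\nu})$ for symmetric $\dd$.
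\end{proof}

\subsubsection*{A single test point}
When $k=1$, each comparison sum in the preceding proof has the form
\begin{equation}\label{eq:single}
F(x)=\sum_{y\in S}A(y)B(x,y)\,[P_{x,y}\lessgtr p_x]\,[Q_{x,y}\lessgtr q_y]\,[r_y\lessgtr r'_x],\qquad x\in S.
\end{equation}
The three brackets are the tests at $x$, $y$ and $t$, and each $\lessgtr$ is a fixed order relation. An absent test is represented by $0\le0$. The matrices $B,P,Q$ depend only on $S$, while the vectors $A,p,q,r,r'$ depend on $t$. All weights lie in $[0,1]$, and either $A\equiv1$ or $B\equiv1$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
We may assume that $n$ is large. Choose a power of two $\ell$ with $\frac\delta2\log_2n<\ell\le\delta\log_2n$, and cut $S\times S$ into $\ell\times\ell$ tiles, ignoring padded positions. Within a tile, the columns that pass the first test in a given row form a prefix or suffix of that row sorted by $P$. Store the sorted row and the $\ell+1$ possible bit masks. Do the same for the columns of $Q$. This uses $O(n^2)$ words. If $A\equiv1$, also store all $2^\ell$ subset sums of $B$ along each row of each tile, at a cost of $O(n^{2+\delta})$ time and memory. If $B\equiv1$, tabulate the subset sums of $A$ on each block of columns during the query, in $O(n^{1+\delta})$ time.

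A query processes each tile as follows.
\begin{enumerate}
\item Find the $\ell$ row masks of the first test by binary search.
\item Find the $\ell$ column masks of the second test by binary search. Transpose this bit matrix by the usual $\log_2\ell$ rounds of block swaps, each of which takes $O(\ell)$ word operations.
\item Sort the $2\ell$ relevant entries of $r,r'$, and sweep through them to obtain the row masks of the third test.
\item For each row, intersect the three masks, look up the subset sum, and add it to $F(x)$.
\end{enumerate}
This takes $O(\ell\log\ell)$ time per tile, and $O(n^2\log\ell/\ell)$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(c)]
For fixed $t$ and $x$, the points $y\in\mathbb R^d$ that pass the tests in \eqref{eq:single} form a semialgebraic set of bounded complexity. If $A\equiv1$, prepare for each $x$ a range searching structure on $S$ with weights $B(x,\cdot)$. With $\nu=0.1$, this takes $O(n^{2.1})$ expected time and $O(n^2)$ memory. If $B\equiv1$, build one structure with weights $A$ during the query, in $O(n^{1.1})$ expected time. In either case, $n$ range queries evaluate \eqref{eq:single}.
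\end{proof}

\subsection{Derivation of the sampling bounds}
If $y^x_i\ne x$, the focus of $x$ and $y^x_i$ contains $y^x_1,\dots,y^x_i$. Therefore
\begin{equation}\label{eq:rank}
V_{x,y^x_i}\ge i\quad(x\in S,\ y_i^x\ne x),\qquad v_{y^t_i}\ge i.
\end{equation}
Let $H=\sum_{i=1}^n1/i$. A \emph{harmonic index} takes the value $i\in\{1,\dots,n\}$ with probability $1/(iH)$. By the alias method \cite{walker}, one can be drawn in constant time after a setup that fits within our preprocessing bounds. A \emph{record} for $x\in S$ is a triple $(i,y^x_i,V_{x,y^x_i})$ with $i$ harmonic. Its last entry is omitted if $y^x_i=x$.

The sizes $v_y$ are unknown when a query starts, and we cannot afford to compute them. Write $v_y=1+b_y+e_y$, where
\begin{gather*}
L_y=\{z\in S:\dd(z,t)\le\dd(y,t)\},\\
b_y=|\{z\in S:\dd(z,y)\le\dd(t,y)\}|,\qquad e_y=|\{z\in L_y:\dd(z,y)>\dd(t,y)\}|.
\end{gather*}
The set $L_y$ is a prefix of the list for $t$. Sorting that list and finding all these prefixes takes $O(n\log n)$ time, which we spend at the start of each query.

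\begin{lemma}\label{lem:sample}
Let $0<\beta\le1$, and suppose that integers $\tilde b_y$ with $(1-\beta/4)b_y\le\tilde b_y\le b_y$ are known for all $y\in S$. Let $\mu$ be one of $nc_{t,x}$, $nc_{x,t}$, $n\tau$. For some $s=O(\beta^{-2}\log^2n)$, given access to $s$ independent records for each reference point, one can compute in $O(s)$ expected time a number $\hat\mu$ that satisfies
\[
|\hat\mu-\mu|\le\beta\max(\mu,n\tau)
\]
with high probability.
\end{lemma}

\begin{proof}
We construct a random variable $\xi\ge0$ that uses at most one record, takes constant expected time to sample, and satisfies
\begin{equation}\label{eq:moments}
\mu\le\E\xi\le(1+\beta/2)\mu,\qquad \E\xi^2\le4H\,\E\xi.
\end{equation}

For $nc_{x,t}$ and for $\sigma_x$, with $x\in S$, take a record $(i,y,V_{x,y})$ for $x$ and put, respectively,
\[
\xi=\frac{iH\,J(x,y,t)}{V_{x,y}+1}\qquad\text{and}\qquad\xi=\frac{iH}{V_{x,y}+1-K(x,y,t)},
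\]
with $\xi=0$ if $y=x$. These variables are unbiased, and they are at most $H$ by \eqref{eq:rank}. This gives \eqref{eq:moments}.

For $nc_{t,x}$, with $x\in T$, draw a harmonic index $i$ and let $y=y^t_i$. Put $\tilde v_y=1+\tilde b_y+e_y$ and $m_y=1+\tilde b_y+|L_y|$. Since $v_y\ge\max(1+b_y,|L_y|)$,
\[
(1-\beta/4)v_y\le\tilde v_y\le v_y,\qquad m_y\le2v_y\le4\tilde v_y.
\]
A \emph{trial} picks one of $m_y$ tickets uniformly. Of these, $1+\tilde b_y$ succeed automatically. The others are the points $z\in L_y$, and such a ticket succeeds if $\dd(z,y)>\dd(t,y)$. A trial takes constant time and succeeds with probability $\tilde v_y/m_y\ge1/4$. Let $G$ count the trials up to and including the first success, and put
\[
\xi=iH\,J(t,y,x)\,G/m_y.
\]
Given $y$, the variable $G/m_y$ has mean $1/\tilde v_y$ and second moment at most $2/\tilde v_y^2$. Thus $\E\xi=\sum_yJ(t,y,x)/\tilde v_y$, which lies between $\mu$ and $\mu/(1-\beta/4)\le(1+\beta/2)\mu$. By \eqref{eq:rank}, $\tilde v_{y^t_i}\ge i/2$. Since also $J^2\le J$,
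\[
\E\xi^2\le\sum_{i=1}^n\frac{2iH\,J(t,y^t_i,x)}{\tilde v_{y^t_i}^{\,2}}\le4H\,\E\xi.
\]

For $n\tau$, choose $x\in T$ uniformly. Use the variable for $nc_{t,t}$ if $x=t$, and half the variable for $\sigma_x$ otherwise. The bounds on the mean follow from \eqref{eq:tau}. The bound on the second moment is preserved by halving and by mixing.

We finish with the median of means \cite{jvv}, using a $j$th record for the $j$th copy of $\xi$ so that the copies are independent. Let $M=\max(\E\xi,1/4)$, so that $\E\xi\le4M^2$. The average of $\lceil1024H/\beta^2\rceil$ copies has variance at most $\beta^2M^2/64$. By Chebyshev's inequality, it is within $\beta M/4$ of $\E\xi$ with probability at least $3/4$. By Hoeffding's inequality, the median $\hat\mu$ of $O(\log n)$ such averages has this accuracy with high probability. Finally, $M\le2\max(\mu,n\tau)$ by \eqref{eq:taulow} and \eqref{eq:moments}, so
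\[
|\hat\mu-\mu|\le\beta M/4+\beta\mu/2\le\beta\max(\mu,n\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\beta=\epsilon/3$ and $\eta=\beta/4$. Process the points $x\in S$ one at a time. Sort the list for $x$ and draw $s$ independent records, computing each required $V_{x,y}$ by a scan of $S$. Keep these records. Also keep the values $\dd(y^x_i,x)$ at the ranks $i=\lceil(1+\eta)^j\rceil\le n$, for $j\ge0$, and discard the rest of the list. There are $O(\eta^{-1}\log n)$ such ranks. Preprocessing takes $O(n^2s)$ time and stores $O(ns)$ words besides the data.

During a query, let $\tilde b_y$ be the largest rank kept for $y$ whose value is at most $\dd(t,y)$, or $0$ if there is none. Then $\tilde b_y\le b_y$. If $(1+\eta)^j\le b_y<(1+\eta)^{j+1}$, then $\tilde b_y\ge\lceil(1+\eta)^j\rceil\ge(1-\eta)b_y$. Apply Lemma~\ref{lem:sample} to each of the $2n+2$ quantities. This takes $O(ns)$ expected time, and a union bound gives \eqref{eq:error}. No independence between different quantities is needed.

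Return $\{x\in S:\hat w_x\ge\hat\tau\}$. If $w_x\ge(1+3\beta)\tau$, then \eqref{eq:werror} gives
\[
\hat w_x\ge(1-\beta)(1+3\beta)\tau\ge(1+\beta)\tau\ge\hat\tau.
\]
If $w_x\le(1-3\beta)\tau$, it gives $\hat w_x\le(1-2\beta)\tau<\hat\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(d)]
With $X(S)$ available, binary search gives every $b_y$ exactly, and a fresh record costs constant time. Work in rounds $j=1,2,\dots,\lceil\log_2n\rceil$, with $\beta=2^{-j}$ and $\lambda=(1+\beta)/(1-\beta)$. In each round, use Lemma~\ref{lem:sample} to estimate $\tau$ and the two cohesion values of every undecided point $x$. Declare $x$ strong if $\hat w_x\ge\lambda\hat\tau$, and weak if $\hat w_x<\hat\tau/\lambda$. Stop when every point is decided.

With high probability, all $O(n\log n)$ estimates have the stated accuracy. Assume that they do. If $w_x<\tau$, then $\hat w_x<(1+\beta)\tau\le\lambda\hat\tau$. If $w_x\ge\tau$, then $\hat w_x\ge(1-\beta)\tau\ge\hat\tau/\lambda$. Every declaration is therefore correct.

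A point $x$ is decided no later than the first round with $\beta\le\gamma_x/8$. In such a round $\beta\le1/8$, so $\lambda^2=1+4\beta/(1-\beta)^2\le1+8\beta$. If $x$ is strong, then
\[
\hat w_x\ge(1-\beta)(1+8\beta)\tau\ge\lambda(1+\beta)\tau\ge\lambda\hat\tau.
\]
If $x$ is weak, then
\[
\hat w_x\le(1-7\beta)\tau<(1-3\beta)\tau\le(1-\beta)\tau/\lambda\le\hat\tau/\lambda.
\]

Given the earlier rounds, round $j$ takes $O(4^j\log^2n)$ expected time per undecided point. Summing the geometric series gives $O(\log^2n\sum_x\gamma_x^{-2})$. This also covers the initial sorting, since $\gamma_x\le1$.

Run this procedure step by step alongside a direct $O(n^2)$ evaluation of \eqref{eq:q1}--\eqref{eq:tau}, and return the first complete answer. The time is then always $O(n^2)$, so the event of an inaccurate estimate contributes $O(1)$ to its expectation if we take $C\ge2$. If the estimates are accurate but the rounds run out, then some $\gamma_x<8/n$, and the claimed bound is already of order $n^2$.
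\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on the example of Section~\ref{sec:query} without a hidden pair. With probability at least $2/3$ the query lists $S_1$, which takes $\Omega(n)$ time.

Fix distinct $p,q\in S_2$, and suppose that their distance is evaluated, in either stage, with probability less than $1/3$. Then with probability greater than $1/3$ the algorithm returns $S_1$ without evaluating it. The same random choices return $S_1$ when $\{p,q\}$ is the hidden pair, where this answer is wrong. That contradicts the success probability. Each of the $\binom{|S_2|}2=\Omega(n^2)$ distances is therefore evaluated with probability at least $1/3$.
\end{proof}

\section{Discussion}\label{sec:disc}
The results here are theoretical, and we have not run experiments. The exponents in Theorem~\ref{thm:exact} rely on matrix multiplication algorithms that are not practical, although the proof gives a subcubic bound with Strassen's algorithm as well. The algorithm of Theorem~\ref{thm:approx} uses only sorting and sampling, so it is the natural one to implement.

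We do not claim that the exact bounds are optimal. Uzna\'nski \cite{uzminmax} recently lowered the Duan--Pettie exponent $21/8$ for the min--max product by a small constant, and it would be interesting to extend that gain to the weighted sums of Lemma~\ref{lem:comparison}. We also do not obtain $O(n^{2-\theta})$ time, with $\theta>0$, for a single exact query on an arbitrary dissimilarity.

\subsection*{Conclusions}
Exact online PaLD admits truly subcubic preprocessing together with $o(n^2)$ queries for every dissimilarity. With a small fixed tolerance at the threshold, nearly quadratic preprocessing and nearly linear queries suffice, and these times are optimal up to logarithmic factors.

\appendix
\section{Considerations for faster worst-case queries}\label{app:omv}
The next statement identifies what a polynomial saving for single high-precision queries amounts to. Its first condition concerns the counting version of the online matrix--vector problem of \cite{hkns}. We make no assumption about whether that condition holds.

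\begin{proposition}
Allow polynomial preprocessing time. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $\theta>0$, every $M\in\{0,1\}^{m\times m}$ can be preprocessed so that the integer vector $Mu$ is computable in $O(m^{2-\theta})$ time for each $u\in\{0,1\}^m$.
\item[(ii)] For some $\theta>0$ and every fixed $C$, every reference set can be preprocessed so that $\tau$ and all $c_{t,x},c_{x,t}$ are computable to additive error $n^{-C}$ in $O(n^{2-\theta})$ time for each $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (ii). Let $S$ consist of the rows and columns of $M$, so that $n=2m$. For a row $x$ and a column $y$, put
\[
\dd(x,y)=4+2M_{x,y},\qquad\dd(t,x)=5,\qquad\dd(t,y)=3+3u_y.
\]
Put all other distinct reference points at distance $4$. This defines a metric. For a row $x$, formula \eqref{eq:Jsym} gives $J(t,y,x)=M_{x,y}u_y$ if $y$ is a column, and $J(t,y,x)=0$ if $y$ is a row. Also $v_y=n+1$ whenever $u_y=1$. Hence $n(n+1)c_{t,x}=(Mu)_x$, and an error of $n^{-4}$ is small enough to recover this integer by rounding.

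Assume (i), with $\theta\le1$, and consider \eqref{eq:single}. The first test selects a prefix of a fixed ordering of each row. The second selects a prefix of a fixed ordering of each column. The third selects, for each row, a prefix of one ordering of $S$ determined by $r$. Let $g=\lceil n^{\theta/4}\rceil$ and $h=\lceil n/g\rceil$. Round the three prefix lengths down to multiples $i(x)h$, $j(y)h$ and $k(x)h$ of $h$. This affects at most $3nh$ pairs $(x,y)$, which we list and correct directly.

For $0\le i,j\le g$, let $B^{ij}$ keep the entries of $B$ that are among the first $ih$ in their row and the first $jh$ in their column, and set the other entries to zero. These matrices do not depend on $t$. For $0\le j,k\le g$, put
\[
A^{jk}(y)=A(y)\,[j(y)=j]\,[y\text{ is among the first $kh$ points in the ordering by }r].
\]
The sum with rounded prefixes equals $\sum_j\big(B^{i(x),j}A^{j,k(x)}\big)_x$, so it can be read from the $(g+1)^3$ products $B^{ij}A^{jk}$. After the weights are truncated to $O(\log n)$ bits, each product splits into $O(\log n)$ products of the kind in (i). The sum \eqref{eq:q1} is obtained exactly, and the others to any prescribed inverse polynomial error. The query time is $O((g^3n^{2-\theta}+n^2/g)\log n)=O(n^{2-\theta/5})$.
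\end{proof}

\end{document}
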